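# Saturation of Moreau-Yosida regularization in state constrained distributed Poisson control: a gap theorem and parameter adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Moreau-Yosida regularization, with parameter $\gamma$, of an upper state bound in the distributed control of $-\Delta+c_0$ in dimensions $d=2,3$, without control constraints. For desired states in $L^p$ and bounds in $W^{4,p}$, $p>d$, we prove a gap in the possible convergence rates. Either the Lagrange multiplier lies in $L^2$ and the error in the optimal value is $O(\gamma^{-1})$, or this error is not $o(\gamma^{-3/4})$. This requires neither a Slater point nor any regularity of the active set. If the bound is zero or the active set is interior, the same barrier applies to the $L^2$-error of the state. For smooth bounds, the second alternative is generic among desired states for which the constraint is neither redundant nor active everywhere. For smooth, strictly complementary interior active regions, the value and the state (in $L^1$) converge at the exact rate $\gamma^{-3/4}$. For the Neumann problem with zero bound, interior active set and multiplier outside $L^2$, linear finite elements with $\gamma=h^{-\kappa}$ can give a second order state error only if $\kappa\ge 8/3$.

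**Mathematics Subject Classification (2020):** 49M41, 49N60, 35J86, 35R35, 65N30

**Keywords:** Elliptic optimal control, pointwise state constraints, Moreau-Yosida regularization, saturation, biharmonic obstacle problem.

## 1 Introduction

To couple a penalty parameter with a mesh size, one has to know how fast the penalized solutions converge. Upper error bounds tell us which parameters are large enough, while lower bounds tell us which are too small. This paper proves lower bounds for the Moreau-Yosida regularization of pointwise state constraints. They apply to each individual problem whose multiplier is not square integrable, whatever the shape of its active set.

Let $\Omega\subset\mathbb R^d$ ($d=2,3$) be a bounded domain which is smooth or convex, and let $A=-\Delta+c_0$ with a constant $c_0\ge0$. Let $Y\subset H^2(\Omega)$ be the subspace given by homogeneous Dirichlet conditions or, provided $c_0>0$, by homogeneous Neumann conditions. Then $A:Y\to L^2(\Omega)$ has a bounded inverse $\mathcal G$. With $\|\cdot\|$ and $(\cdot,\cdot)$ referring to $L^2(\Omega)$, our model problem is

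$$\min_{u\in L^2(\Omega)} J(u)=\tfrac12\|\mathcal Gu-y_0\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to}\quad \mathcal Gu\le b. \tag{1.1}$$

Throughout, $\alpha>0$, $y_0\in L^p(\Omega)$ and $b\in W^{4,p}(\Omega)$ with $d<p<\infty$, and the feasible set is nonempty. In particular, $y_0\in H^1(\Omega)$ is allowed. Let $u$ be the solution and $y=\mathcal Gu$, and put

$$\mathcal A=\{x\in\bar\Omega:y(x)=b(x)\},\qquad f=y_0-b-\alpha A^2b .$$

We equip $Y$ with the inner product $a(\phi,\psi)=\alpha(A\phi,A\psi)+(\phi,\psi)$ and its norm $\|\cdot\|_a$. The multiplier $\lambda\in Y'$ is defined by

$$\langle\lambda,\phi\rangle=(y_0,\phi)-a(y,\phi).$$

Optimality means that $\langle\lambda,\phi-y\rangle\le0$ for all $\phi\in Y$ with $\phi\le b$. Hence, inside $\Omega$, $\lambda$ is a nonnegative Radon measure supported in $\mathcal A$. Under a Slater condition it is the multiplier of Casas [5]. We write $\lambda\in L^2(\Omega)$ if an $L^2$-function represents $\lambda$ on all of $Y$.

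The regularized problem [11] is

$$\min_{u\in L^2(\Omega)}J^\gamma(u)=J(u)+\tfrac\gamma2\|(\mathcal Gu-b)^+\|^2. \tag{1.2}$$

We denote its solution by $u^\gamma$ and set

$$y^\gamma=\mathcal Gu^\gamma,\qquad \lambda^\gamma=\gamma(y^\gamma-b)^+,\qquad E(\gamma)=J(u)-J^\gamma(u^\gamma).$$

Hintermüller and Hinze [10] derived upper bounds for the regularization and discretization errors. Balancing them in their examples led to the rule $\gamma=h^{-2}$. They observed rates close to $\gamma^{-1}$ for the constraint violation and for the state, and explained the latter under an additional hypothesis on $\partial_\gamma y^\gamma$. Hintermüller, Schiela and Wollner [12] improved the upper bounds in terms of the smoothness of the states and of conditions on $\lambda^\gamma$, with numerical evidence of sharpness. We ask when the fast rates can occur, and how close one can come to them otherwise.

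The paper proceeds as follows. Section 2 relates $E(\gamma)$ to the multiplier and to the state error. Section 3 contains the main analytical step, a regularity theorem for the biharmonic obstacle problem in every dimension. It says in particular that, for a load in $L^p$ with $p>d$, a contact force in $H^{-1/2}_{\rm loc}$ already lies in $L^p_{\rm loc}$. In Section 4 we deduce the alternative

$$\lambda\in L^2(\Omega)\ \text{ and }\ E(\gamma)=O(\gamma^{-1}),\qquad\text{or}\qquad \limsup_{\gamma\to\infty}\gamma^{3/4}E(\gamma)>0 .$$

If $b\equiv0$ or $\mathcal A\subset\Omega$, the second case also gives

$$\limsup_{\gamma\to\infty}\gamma^{3/4}\|y-y^\gamma\|>0 .$$

For smooth $b$ we show that the second case is generic outside two trivial regimes. We also show that the exponent $3/4$ is attained, for the value and for the state in $L^1$, on regular active sets. Section 5 draws the consequences for parameter selection.

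For smooth active sets, Bergounioux and Kunisch [2] showed that the singular part of $\lambda$ is a surface measure, and lower bounds then follow by scaling. For arbitrary active sets, the classical results give $\lambda\in H^{-1}_{\rm loc}$; see Frehse [8, 9], Caffarelli and Friedman [3], and Casas, Mateos and Vexler [6]. The free boundary regularity theorem of Aleksanyan [1] needs flatness and a geometric hypothesis. These results leave open a singular multiplier spread over a set of dimension greater than $d-1$, which might produce rates between $\gamma^{-3/4}$ and $\gamma^{-1}$. We exclude such rates without establishing any regularity of the free boundary.

## 2 Analysis of the regularized problem (1.2)

Put $w=b-y\ge0$, $e=y^\gamma-y$ and $L=\alpha A^2+1$. The optimality conditions give

$$a(e,\phi)=\langle\lambda-\lambda^\gamma,\phi\rangle\quad(\phi\in Y),\qquad \lambda^\gamma e=\lambda^\gamma w+\gamma^{-1}(\lambda^\gamma)^2. \tag{2.1}$$

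Moreover $Lw=\lambda-f$ in $\Omega$, that is,

$$\Delta^2w=\mu+F,\qquad \mu=\lambda/\alpha,\qquad F=2c_0\Delta w-c_0^2w-(f+w)/\alpha. \tag{2.2}$$

Lemma A.1 with $q=2$ yields $w\in W^{2,\infty}_{\rm loc}\cap H^3_{\rm loc}$, and hence $F\in L^p_{\rm loc}(\Omega)$.

**Lemma 2.1.** *We have*

$$E(\gamma)=\tfrac12\|e\|_a^2+(\lambda^\gamma,w)+\tfrac1{2\gamma}\|\lambda^\gamma\|^2=\tfrac12\int_\gamma^\infty\|(y^s-b)^+\|^2\,ds. \tag{2.3}$$

*For every nonnegative $\nu\in L^2(\Omega)$,*

$$E(\gamma)\le\tfrac12\|\lambda-\nu\|_{Y'}^2+(\nu,w)+\tfrac1{2\gamma}\|\nu\|^2. \tag{2.4}$$

*Proof.* Expansion at $u^\gamma$ gives $J(u)-J(u^\gamma)=(\lambda^\gamma,e)+\frac12\|e\|_a^2$. With (2.1) this is the first identity.

The function $\gamma\mapsto J^\gamma(u^\gamma)$ is concave with supergradient $\frac12\|(y^\gamma-b)^+\|^2$. It tends to $J(u)$, because it is bounded by $J(u)$ and weak limit points of $u^\gamma$ are feasible. This gives the second identity.

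For (2.4), add the relations

$$J(u^\gamma)=J(u)-\langle\lambda,e\rangle+\tfrac12\|e\|_a^2,\qquad \tfrac\gamma2\|(y^\gamma-b)^+\|^2\ge(\nu,e-w)-\tfrac1{2\gamma}\|\nu\|^2$$

and apply Young's inequality. □

Next we show that the first power of the state error controls the terms in (2.3).

**Lemma 2.2.** *(a) For open sets $\omega'\Subset\omega\subset\Omega$ and $\gamma\ge1$,*

$$\|e\|_{H^2(\omega')}^2+\gamma^{-1}\|\lambda^\gamma\|^2_{L^2(\omega')}\le C\|e\|_{L^2(\omega)}. \tag{2.5}$$

*(b) If $b\equiv0$ or $\mathcal A\subset\Omega$, then $E(\gamma)\le C\|e\|$ for large $\gamma$. If in addition $f\in L^\infty(\Omega)$, then $E(\gamma)\le C\|e\|_{L^1(\Omega)}$ for large $\gamma$.*

*Proof.* For $\theta\in C_c^\infty(\Omega)$ put $f_\theta=\theta f-[L,\theta]w$. The commutator has order three, so $f_\theta\in L^2$. We have $L(\theta w)=\theta\lambda-f_\theta$ and $\langle\lambda,\theta w\rangle=0$. Testing (2.1) with $\theta w$ and then with $\theta e$ gives

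$$(f_\theta,e)=\langle\lambda,\theta e\rangle+(\theta\lambda^\gamma,w)=a(e,\theta e)+2(\theta\lambda^\gamma,w)+\gamma^{-1}(\theta\lambda^\gamma,\lambda^\gamma). \tag{2.6}$$

(a) Take $\theta=\eta^4$ with $\eta\in C_c^\infty(\omega)$ and $\eta=1$ on $\omega'$. The product rule and the bound $\|\eta\nabla e\|^2\le C\|e\|_{L^2(\omega)}(\|\eta^2\Delta e\|+\|e\|_{L^2(\omega)})$ yield

$$a(e,\eta^4e)\ge c\|\eta^2e\|_{H^2}^2-C\|e\|_{L^2(\omega)}^2.$$

As $\|e\|$ is bounded, (2.5) follows.

(b) Let $b\equiv0$. Minimality along the rays through $u$ and $u^\gamma$ gives

$$2J(u)=\|y_0\|^2-(y_0,y),\qquad 2J^\gamma(u^\gamma)=\|y_0\|^2-(y_0,y^\gamma). \tag{2.7}$$

Thus $2E(\gamma)=(y_0,e)=(f,e)$.

If $\mathcal A\subset\Omega$, take $\theta=1$ near $\mathcal A$. By (2.3), $e\to0$ uniformly, so $\theta=1$ on the support of $\lambda^\gamma$ for large $\gamma$. Then $a(e,(1-\theta)e)=0$ by (2.1), and (2.6) becomes $(f_\theta,e)=2E(\gamma)$. Finally, $[L,\theta]w$ is bounded, since $w\in W^{4,p}_{\rm loc}\subset C^3$ in $\Omega\setminus\mathcal A$. □

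## 3 Regularity analysis for the multiplier

Fix a smooth radial function $\rho\ge0$ with integral one and $\{\rho>0\}=B_1$. Write $\rho_r=r^{-d}\rho(\cdot/r)$, and $g_r=g*\rho_r$ for a function or measure $g$. In this section $d\ge2$ is arbitrary.

**Theorem 3.1.** *Let $\omega\subset\mathbb R^d$ be open and $F\in L^p_{\rm loc}(\omega)$ with $d<p<\infty$. Let $w\ge0$ be continuous and let $\mu\ge0$ be a Radon measure such that*

$$\Delta^2w=\mu+F\ \text{ in }\omega,\qquad w=0\ \text{ on }Z:=\operatorname{supp}\mu .$$

*Suppose that for every compact $Q\subset\omega$*

$$r\|\mu_r\|_{L^2(Q)}^2\to0\quad\text{as }r\to0. \tag{3.1}$$

*Then $\mu=-F\chi_{\{w=0\}}$ and $w\in W^{4,p}_{\rm loc}(\omega)$.*

The example $w=(x_1^+)^3$ shows that mere boundedness in (3.1) is not sufficient.

Put $v=\Delta w$, with the pointwise representative of Lemma A.1, and $\delta=1-d/p$. Then $\Delta v=\mu+F$. We shall prove that both $v$ and $\nabla v$ vanish on $Z$. All estimates are local: centers range over a compact set $Q$, radii are small, and constants may depend on $Q$. We write $T_s(t)=\max(-s,\min(t,s))$.

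### 3.1 Two identities for $v$

**Lemma 3.2.** *We have $v=0$ $\mu$-a.e. For $\beta\in C^1(\mathbb R)$ with $\beta(0)=0$ and compactly supported Lipschitz functions $\eta$,*

$$\int\nabla v\cdot\nabla(\eta\beta(v))=-\int F\eta\beta(v). \tag{3.2}$$

*Moreover $\Delta v^\pm\ge-|F|$, and*

$$\|v\|_{L^\infty(B_r(x))}\le Cr^{-d}\|v\|_{L^1(B_{2r}(x))}+Cr^{1+\delta}. \tag{3.3}$$

*Proof.* For $0\le\eta\in C_c^\infty(\omega)$ and $w_i=\partial_iw$,

$$\int_{\{|w_i|<s\}}\eta|\nabla w_i|^2=-\int T_s(w_i)\operatorname{div}(\eta\nabla w_i)\le Cs.$$

The gradient $\nabla w$ is locally Lipschitz and vanishes on $Z$. Hence $|\nabla w|\le Cr$ on $\operatorname{supp}\mu_r\cap\operatorname{supp}\eta$, and therefore $\int_{\operatorname{supp}\mu_r}\eta v^2\le Cr$. Consequently

$$\Big|\int(\eta v)_r\,d\mu\Big|=\Big|\int\eta v\mu_r\Big|\le Cr^{1/2}\|\mu_r\|_{L^2(\operatorname{supp}\eta)}\to0.$$

Bounded convergence gives $\int\eta v\,d\mu=0$. Since $v\ge0$ on $Z$, the first claim follows.

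Testing $\Delta v=\mu+F$ with $\eta\beta(v_r)$ and letting $r\to0$ proves (3.2). Nondecreasing approximations $\beta$ of $\chi_{(0,\infty)}$ and $-\chi_{(-\infty,0)}$ give $\Delta v^\pm\ge-|F|$. The local maximum principle for subsolutions then yields (3.3). □

The next lemma shows that $\mu$ also drops out of the identity for domain variations. Recovering a conservation law by mollification at a critical regularity is an idea familiar from Onsager's problem [7]. Here it is the sign of $w$ that makes it work. Let $\bar v(x,r)$ be the mean of $v$ over $\partial B_r(x)$.

**Lemma 3.3.** *If $x\in Z$ and $v(x)=0$, then*

$$\|v\|_{L^\infty(B_r(x))}\le C\bar v(x,8r)+C'r^{1+\delta}. \tag{3.4}$$

*Furthermore, as $r\to0$,*

$$\int_Q|\nabla v_r|\,d\mu+\int_Q|\nabla v_r|\,\mu_r+\int_Q|v|\,|\nabla\mu_r|\to0, \tag{3.5}$$

*and every compactly supported Lipschitz field $\xi$ satisfies*

$$\int\big(2\nabla v\otimes\nabla v-|\nabla v|^2\mathrm{Id}\big):\nabla\xi=-2\int F\,\xi\cdot\nabla v. \tag{3.6}$$

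*Proof.* Put $M(x,r)=\int_0^rt^{1-d}\mu(B_t(x))\,dt$. The mean value formula gives

$$\bar v(x,r)=|\partial B_1|^{-1}M(x,r)+O(r^{1+\delta}). \tag{3.7}$$

Apply the same formula to $\Delta w=v$. Because $w(x)=0$ and $w\ge0$, we get

$$r^{-d}\|w\|_{L^1(B_{4r}(x))}\le Cr^2\big(M(x,4r)+r^{1+\delta}\big).$$

Now $v=w*\Delta\rho_r+k*(\mu+F)$, where $k$ is the radial solution of $\Delta k=\delta_0-\rho_r$ supported in $\bar B_r$, with $\delta_0$ the Dirac mass. We have $\|k\|_{L^1}=Cr^2$ and $r^{2-d}\mu(B_{4r}(x))\le CM(x,8r)$. Estimating $v$ in $L^1(B_{2r}(x))$ and using (3.3), we obtain

$$\|v\|_{L^\infty(B_r(x))}\le C\big(M(x,8r)+r^{1+\delta}\big). \tag{3.8}$$

Together with (3.7) this proves (3.4).

Since $\rho_t*\rho_t\ge ct^{-d}$ on $B_t$, assumption (3.1) on a slightly larger compact set $Q'$ gives

$$\int_Qt^{1-d}\mu(B_t(x))\,d\mu(x)\le Ct\|\mu_t\|_{L^2(Q')}^2\to0 .$$

By Lemma 3.2, (3.8) holds $\mu$-a.e. Hence $\int_Q\|v\|_{L^\infty(B_{2r}(x))}\,d\mu(x)=o(r)$ for every $Q$. Each term in (3.5) is at most $C/r$ times such an integral, which proves (3.5).

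Finally, (3.6) holds with $v_r$ and $\mu_r+F_r$ in place of $v$ and $F$. Let $r\to0$ and use (3.5). □

### 3.2 Estimate for $\nabla v$

Pairs of identities like (3.2) and (3.6) also underlie the theory of segregated harmonic functions [4, 15]. We use them through a monotonicity formula of Weiss type [16]. Put

$$H(x,r)=r^{-d-2}\int_{B_r(x)}v^2,\qquad S(x,r)=r^{-d-2}\int_{B_r(x)}\big((x'-x)\cdot\nabla v-v\big)^2dx'.$$

**Lemma 3.4.** *For $x\in Z$, the function $\log(1+H(x,r))+Cr^\delta$ is nondecreasing in $r$, and $S(x,r)/r$ is integrable at $r=0$. The function $v$ is locally Lipschitz and vanishes on $Z$. If $x\in Z$ is nearest to $x'\notin Z$ and $r=|x-x'|$, then*

$$|v(x')|/r+|\nabla v(x')|\le C\big(H(x,4r)^{1/2}+r^\delta\big). \tag{3.9}$$

*Proof.* Move the center to the origin and abbreviate

$$[g]=r^{-d-2}\int_{B_r}g,\quad \varphi=\tfrac12(r^2-|x|^2)^+,\quad \dot v=x\cdot\nabla v,\quad I=[\varphi|\nabla v|^2],\quad W=I-H.$$

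Use (3.2) with $\beta(t)=t$ and $\eta=\varphi$, and (3.6) with $\xi=\varphi x$. This gives

$$I=[v\dot v]-[F\varphi v],\qquad r^2[|\nabla v|^2]=d\,I+2[\dot v^2]-2[F\varphi\dot v].$$

Direct differentiation yields $rH'=2[v\dot v]-2H$ and $rI'=r^2[|\nabla v|^2]-(d+2)I$. Therefore

$$rH'=2W+2[F\varphi v],\qquad rW'=2S-2[F\varphi(\dot v-v)].$$

By Hölder's inequality $[F^2\varphi^2]\le Cr^{2\delta}$, so that

$$|rH'-2W|\le Cr^\delta(1+H),\qquad rW'\ge S-Cr^{2\delta}. \tag{3.10}$$

In particular, $W(0+)\in[-\infty,\infty)$ exists.

The proof of Lemma 3.3 and Fatou's lemma show that $\liminf_{r\to0}H(x,r)=0$ for $\mu$-a.e. $x$. Suppose that $W(0+)<0$ at such a point. By (3.10), $\log(1+H)-Cr^\delta$ is then nonincreasing for small $r$, so $H$ is bounded near $r=0$. Using (3.10) again, we find $rH'\le-c<0$ for small $r$. This forces $H\to\infty$ as $r\to0$, a contradiction.

Thus $W(x,r)\ge-Cr^{2\delta}$ for $\mu$-a.e. $x$, and by continuity in $x$ for all $x\in Z$. The first two claims now follow from (3.10). In particular, $H$ is locally uniformly bounded for centers in $Z$, and (3.3) gives $v=0$ on $Z$.

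Estimate (3.9) follows from (3.3) and the interior gradient estimate for $\Delta v=F$ in $B_r(x')$. It implies the Lipschitz property. □

### 3.3 Vanishing of $\nabla v$ on $Z$

The function $v=|x_1|$ satisfies both (3.2) and (3.6) with $F=0$, although its Laplacian is singular. To exclude such behavior we use (3.1) once more, in an inequality which is cubic in $v$.

**Lemma 3.5.** *We have $H(x,0+)=0$ for every $x\in Z$.*

*Proof. Step 1: a cubic inequality.* By Lemma 3.2, $\sigma=\Delta v^-+|F|$ is a nonnegative measure, and $\Delta v^+\le\mu+\sigma$. For $0\le\eta\in C_c^\infty(\omega)$,

$$\int|\nabla v_r|^2\big(v^+\Delta\eta+2\nabla v^+\cdot\nabla\eta\big)=\int\eta v^+\Delta|\nabla v_r|^2-\big\langle\Delta v^+,\eta|\nabla v_r|^2\big\rangle.$$

Since $\nabla v_r$ is locally uniformly bounded, (3.5) shows that the last pairing is at most $C\int\eta\,d\sigma+o(1)$.

Next, $\Delta|\nabla v_r|^2\ge2\nabla v_r\cdot\nabla(\mu_r+F_r)$. The contribution of $\nabla\mu_r$ is $o(1)$ by (3.5). That of $\nabla F_r$ equals

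$$-2\int F_r\nabla(\eta v^+)\cdot\nabla v_r-2\int\eta v^+F_r(\mu_r+F_r).$$

Here the term containing $\mu_r$ tends to zero by (3.1), because $v^+\le Cr$ on $\operatorname{supp}\mu_r$. Letting $r\to0$, we arrive at

$$\int|\nabla v|^2\big(v^+\Delta\eta+2\nabla v^+\cdot\nabla\eta\big)\ge-C\int\Big(v^-|\Delta\eta|+|F|(\eta+v^+|\nabla\eta|)+\eta v^+F^2\Big). \tag{3.11}$$

The constant depends only on the Lipschitz constant of $v$ near $\operatorname{supp}\eta$.

*Step 2: blow-up.* Suppose that $H(x_0,0+)>0$ for some $x_0\in Z$. Along a sequence $R\to0$, the functions $V^R(x)=v(x_0+Rx)/R$ converge locally uniformly to a Lipschitz function $V$, with $\int_{B_1}V^2=H(x_0,0+)>0$. Since $v=0$ on $Z$ and $RF(x_0+R\,\cdot)\to0$ in $L^p_{\rm loc}$, the limit is harmonic in $\{V\ne0\}$.

Any Lipschitz function $\ell$ that is harmonic in $\{\ell\neq0\}$ satisfies

$$\Delta\ell^2=2|\nabla\ell|^2, \tag{3.12}$$

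as one sees by testing with $\eta(\ell-T_s(\ell))$ and letting $s\to0$. By (3.2), the functions $V^R$ satisfy (3.12) up to an error which tends to zero in $L^1_{\rm loc}$. Thus $\int\eta|\nabla V^R|^2\to\int\eta|\nabla V|^2$, and $V^R\to V$ strongly in $H^1_{\rm loc}$.

It follows that $V$ satisfies (3.6) with $F=0$. The integrability of $S(x_0,r)/r$ implies $x\cdot\nabla V=V$, so $V$ is homogeneous of degree one. Passing to the limit in (3.4) shows that $V$ has positive mean over $\partial B_1$.

*Step 3: $V\ge0$.* Otherwise there is $t>1$ such that $\ell=V^+-tV^-$ has mean zero over $\partial B_1$. From (3.12) and homogeneity we get

$$\int_{\partial B_1}|\nabla_{\rm tan}\ell|^2=(d-1)\int_{\partial B_1}\ell^2 .$$

This is equality in Poincaré's inequality on the sphere, so $\ell$ is linear. After a rotation, $V$ is a positive multiple of $x_1^+-t^{-1}x_1^-$. But (3.6) with $\xi=(\eta,0,\dots,0)$ says that $(\partial_1V)^2$ does not depend on $x_1$. This contradicts $t>1$.

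*Step 4: conclusion.* Let $\eta\in C_c^\infty(B_1)$ be radial, nonincreasing and not identically zero. Insert $\eta((\cdot-x_0)/R)$ in (3.11) and divide by $R^{d-1}$. The right-hand side is bounded below by $-C\int(V^R)^-|\Delta\eta|-CR^\delta$, which tends to zero by Step 3. In polar coordinates, the limit inequality reads

$$0\le\int|\nabla V|^2(V\Delta\eta+2\nabla V\cdot\nabla\eta)=\int_{\partial B_1}V|\nabla V|^2\ \int_0^1\big(s\eta''+(d+1)\eta'\big)s^{d-1}\,ds.$$

The first factor is positive, since $|\nabla V|\ge V\ge0$ on $\partial B_1$ and $V\not\equiv0$. The second equals $\int_0^1\eta's^{d-1}ds<0$. This contradiction proves the lemma. □

The last step is a removability argument in the spirit of the Radó-Král theorem [13].

*Proof of Theorem 3.1.* By Lemmas 3.4 and 3.5 and Dini's theorem, $H(x,r)\to0$ uniformly on compact subsets of $Z$. Then (3.9) shows that $v\in C^1(\omega)$ and $\nabla v=0$ on $Z$.

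Put $g=\partial_iv$. In $\omega\setminus Z$ we have $g\in W^{1,p}_{\rm loc}$ and $\Delta g=\partial_iF$. For $s>0$ the function $g^s=g-T_s(g)$ vanishes near $Z$. We may therefore test with $\eta^2g^s$, where $\eta\in C_c^\infty(\omega)$, and obtain

$$\int\eta^2|\nabla g^s|^2\le C\int\big(|\nabla\eta|^2g^2+\eta^2F^2\big).$$

Letting $s\to0$ gives $g\in H^1_{\rm loc}(\omega)$. Hence $w\in H^4_{\rm loc}$ and $\mu\in L^2_{\rm loc}$. The derivatives of $w$ up to order four vanish a.e. on $\{w=0\}$, so $\mu=-F\chi_{\{w=0\}}$. Elliptic regularity now gives $w\in W^{4,p}_{\rm loc}$. □

## 4 Saturation and exact rates

### 4.1 The gap theorem

We return to problem (1.1), under the standing assumptions of Section 1.

**Theorem 4.1.** *The following statements are equivalent:*

1. $\lambda\in L^2(\Omega)$;
2. $E(\gamma)=O(\gamma^{-1})$ *and* $\|(y^\gamma-b)^+\|=O(\gamma^{-1})$;
3. $\|(y^\gamma-b)^+\|=o(\gamma^{-7/8})$;
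4. $E(\gamma)=o(\gamma^{-3/4})$.

*If they hold, then $\lambda=f\chi_{\mathcal A}$. For the state we have:*

*(a) If $\|y-y^\gamma\|_{L^2(\omega)}=o(\gamma^{-3/4})$ on an open set $\omega\subset\Omega$, then $\lambda=f\chi_{\mathcal A}$ in $\omega$.*

*(b) If $\lambda\notin L^2(\Omega)$, and $b\equiv0$ or $\mathcal A\subset\Omega$, then $\limsup_{\gamma\to\infty}\gamma^{3/4}\|y-y^\gamma\|>0$. For bounded $f$ this also holds in the norm of $L^1(\Omega)$.*

*Proof.* If $\lambda\in L^2(\Omega)$, then (2.4) with $\nu=\lambda$ gives $E(\gamma)\le\|\lambda\|^2/(2\gamma)$, and (2.3) gives $\|\lambda^\gamma\|\le\|\lambda\|$. So 1 implies 2. Clearly 2 implies 3, and 3 implies 4 by (2.3).

By (2.1), $\lambda_r=(\lambda^\gamma)_r+L(e_r)$ away from the boundary. For a compact set $Q\subset\omega'\Subset\Omega$ and $\gamma=r^{-4}$, this yields

$$r\|\lambda_r\|^2_{L^2(Q)}\le C\gamma^{3/4}\big(\gamma^{-1}\|\lambda^\gamma\|^2_{L^2(\omega')}+\|e\|^2_{H^2(\omega')}\big). \tag{4.1}$$

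Assume 4. By (2.3), the right-hand side tends to zero. Theorem 3.1, applied to (2.2), gives $\lambda=f\chi_{\mathcal A}$ inside $\Omega$, because $\Delta w=0$ a.e. on $\mathcal A$.

It remains to exclude a boundary contribution. Let $\zeta$ be a cutoff that equals one near $\partial\Omega$, vanishes at distance $r$ from it, and satisfies $|D^k\zeta|\le Cr^{-k}$ for $k\le2$. For fixed $\phi\in Y\subset L^\infty(\Omega)$ we have $\|\zeta\phi\|\le Cr^{1/2}$ and $\|\zeta\phi\|_a\le Cr^{-3/2}$. With $\gamma=r^{-4}$,

$$\langle\lambda-f\chi_{\mathcal A},\phi\rangle=a(e,\zeta\phi)+(\lambda^\gamma-f\chi_{\mathcal A},\zeta\phi)=O\big(r^{-3/2}E(r^{-4})^{1/2}+r^{1/2}\big)\to0.$$

Hence 4 implies 1, with $\lambda=f\chi_{\mathcal A}$.

Assertion (a) follows from (2.5), (4.1) and Theorem 3.1. Assertion (b) follows from Lemma 2.2(b) and the equivalence of 1 and 4. □

**Remark 4.2.** A fixed shift $\bar\lambda\in L^2(\Omega)$, as in [10], does not remove the barrier in (a). With $\lambda^\gamma=(\bar\lambda+\gamma(y^\gamma-b))^+$ we have $\lambda^\gamma e\ge\lambda^\gamma w+((\lambda^\gamma)^2-\bar\lambda^2)/(2\gamma)$. This only adds $C/\gamma$ to the right-hand side of (2.5).

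**Remark 4.3.** There is a corresponding gap in the regularity of the control. If $u\in H^{3/2}_{\rm loc}(\omega)$, then $\lambda=y_0-y-\alpha Au\in H^{-1/2}_{\rm loc}(\omega)$. Plancherel's theorem and dominated convergence give (3.1). Consequently $u\in W^{2,p}_{\rm loc}(\omega)$.

### 4.2 Square integrable multipliers are exceptional

**Theorem 4.4.** *(a) Let $f$ be continuous and $\lambda\in L^2(\Omega)$. Then $\lambda=f\chi_O$, where $O$ is a union of connected components of $P=\{x\in\Omega:f(x)>0\}$ and $\bar O\subset\mathcal A$.*

*(b) Fix $b\in C^4(\bar\Omega)$, and let $X=H^1(\Omega)$ or $X=C^k(\bar\Omega)$ with $k\in\mathbb N_0$. Let $\mathcal N\subset X$ be the open set of desired states for which $\lambda\ne0$ and $y\not\equiv b$. Then $\lambda\notin L^2(\Omega)$ on an open dense subset of $\mathcal N$.*

*Proof.* (a) By Theorem 4.1 and (2.2), $\Delta^2w=F\chi_{\{w>0\}}$. Thus $w\in C^3(\Omega)$ and $F$ is continuous.

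Let $x\in O:=P\cap\operatorname{supp}\lambda$. Every neighborhood of $x$ meets $\mathcal A$ in a set of positive measure, so $\Delta w(x)=0$ and $F(x)=-f(x)/\alpha<0$. Hence $\Delta w$ is superharmonic near $x$, and its means over small spheres around $x$ are nonpositive. The same then holds for the means of $w$. As $w\ge0$, we conclude that $w=0$ and $\lambda=f>0$ near $x$.

So $O$ is both open and closed in $P$. Outside $P$, the nonnegative function $\lambda=f\chi_{\mathcal A}$ vanishes a.e.

(b) The map $y_0\mapsto(y,\lambda)$ is Lipschitz from $L^2(\Omega)$ to $Y\times Y'$. By Theorem 4.1, $\lambda\in L^2(\Omega)$ implies $\|\lambda\|\le\|f\|$. Hence the set of $y_0$ with $\lambda\in L^2(\Omega)$ is closed.

Suppose that this set contains an open ball in $\mathcal N$, and choose a continuous $y_0$ in that ball. The sets $O$ and $\Omega\setminus\mathcal A$ are then nonempty. Fix $x_0\in O$ and define $G\in Y$ by $a(G,\phi)=\phi(x_0)$ for $\phi\in Y$. This function is real analytic and not identically zero in the connected set $\Omega\setminus\{x_0\}$. So there is $g\in C_c^\infty(\Omega\setminus\mathcal A)$ with $(g,G)\ne0$.

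Let $y(t)$ and $\lambda(t)$ correspond to $y_0+tg$. For small $|t|$, the active set does not meet $\operatorname{supp}g$. By (a), $\lambda(t)=f\chi_{O(t)}$, where $O(t)$ is again a union of components of $P$. On each component, $\lambda(t)$ equals either $0$ or $f$, so continuity in $t$ forces $\lambda(t)=\lambda$. It follows that

$$y(t)(x_0)-y(x_0)=a(y(t)-y,G)=t(g,G).$$

Both values on the left equal $b(x_0)$, which is a contradiction. □

### 4.3 Estimate for $\|y-y^\gamma\|_{L^1}$ on regular active sets

We call the problem *regular* if the following conditions hold.

- The boundary $\partial\Omega$ and the data $y_0,b$ are smooth.
- The set $\mathcal A\subset\Omega$ is the closure of a nonempty open set with smooth boundary $\Gamma$.
- We have $f>0$ on $\mathcal A$ and $m:=\partial_n\Delta w>0$ on $\Gamma$.

Here $n$ is the unit normal pointing into $D=\Omega\setminus\mathcal A$, and derivatives are taken from $D$. There $w$ solves a clamped plate problem and is smooth up to $\Gamma$. Since $w\in H^3_{\rm loc}$, its second derivatives vanish on $\Gamma$. With $s=\operatorname{dist}(\cdot,\mathcal A)$ we thus have, as in [2],

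$$w=\tfrac16ms^3+O(s^4),\qquad \nabla w=\tfrac12ms^2n+O(s^3),\qquad\lambda=f\chi_{\mathcal A}+\alpha m\,\mathcal H^{d-1}|_\Gamma. \tag{4.2}$$

Regular problems exist. Take Neumann conditions, $b\equiv0$ and a closed ball $\mathcal A$. Let $w=s^3-Ks^4$ near $\mathcal A$, and continue $w$ smoothly and positively so that it is constant near $\partial\Omega$. For large $K$, the function $y_0=-Lw$ on $D$ is positive near $\Gamma$. Extend it smoothly and positively to $\mathcal A$. Then $y=-w$ satisfies the optimality conditions.

**Theorem 4.5.** *For a regular problem and large $\gamma$,*

$$E(\gamma)\asymp\gamma^{-3/4},\qquad\|y-y^\gamma\|_{L^1(\Omega)}\asymp\gamma^{-3/4},\qquad\|u-u^\gamma\|\asymp\gamma^{-3/8},$$

*and $\|(y^\gamma-b)^+\|\le C\gamma^{-7/8}$. Here $\asymp$ denotes two-sided bounds with constants independent of $\gamma$.*

*Proof.* Put $\varepsilon=\gamma^{-1/4}$.

*Step 1: value and control.* Near $\mathcal A$, the difference $\phi_\varepsilon-\phi$ is bounded by $C\varepsilon^2\|\phi\|_a$ in $L^2$ and by $C\varepsilon\|\phi\|_a$ in $H^1$. The multiplicative trace inequality gives

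$$\|\phi_\varepsilon-\phi\|_{L^2(\Gamma)}\le C\varepsilon^{3/2}\|\phi\|_a. \tag{4.3}$$

By (4.2), the function $\nu=\lambda_\varepsilon$ therefore satisfies $\|\lambda-\nu\|_{Y'}^2+(\nu,w)\le C\varepsilon^3$ and $\|\nu\|^2\le C/\varepsilon$. Lemma 2.1 yields

$$\|e\|_a^2+(\lambda^\gamma,w)+\gamma^{-1}\|\lambda^\gamma\|^2\le2E(\gamma)\le C\varepsilon^3. \tag{4.4}$$

Now test (2.1) with a nonnegative cutoff that equals one on $\Gamma$ and is supported within distance $r$ of $\Gamma$. This gives

$$c\le C(r/\varepsilon)^{1/2}+Cr^{-3/2}\|e\|_a.$$

Taking $r$ to be a small multiple of $\varepsilon$, we obtain $\|e\|_a\ge c\varepsilon^{3/2}$. In view of (2.3) and Lemma 2.2(b), only the upper bound for $\|e\|_{L^1}$ remains to be shown.

*Step 2: the active set.* We have $e^+\le w+\lambda^\gamma/\gamma$. By (4.2) and (4.4), the $L^2$-norm of $e^+$ on $\{s<\varepsilon\}$ is $O(\varepsilon^{7/2})$. Hence $\|(e^+)_\varepsilon\|_{L^2(\Gamma)}\le C\varepsilon^3$. Since $e^+\le(e^+)_\varepsilon+|e-e_\varepsilon|$, (4.3) gives $\|e^+\|_{L^2(\Gamma)}\le C\varepsilon^3$.

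Moreover $\langle\lambda,e\rangle\ge0$ by (2.1), so $\int|e|\,d\lambda\le2\int e^+d\lambda$. As $f$ and $m$ are positive,

$$\|e\|_{L^1(\mathcal A)}+\|e\|_{L^1(\Gamma)}\le C\varepsilon^3. \tag{4.5}$$

*Step 3: the inactive set.* Let $z\in Y$ vanish on $\mathcal A$ and satisfy $a(z,\phi)=(\operatorname{sign}e,\phi)$ for all $\phi\in Y$ vanishing on $\mathcal A$. Then $z$ is bounded in $Y$ independently of $\gamma$. By elliptic regularity, it is also bounded in $W^{4,6}\subset C^3$ on a one-sided neighborhood of $\Gamma$. Green's formula gives

$$a(z,e)=\|e\|_{L^1(D)}+\alpha\int_\Gamma(e\,\partial_n\Delta z-\Delta z\,\partial_ne).$$

On the other hand, $a(z,e)=-(\lambda^\gamma,z)$ by (2.1). With (4.5) we get

$$\|e\|_{L^1(D)}=\alpha\int_\Gamma\Delta z\,\partial_ne-(\lambda^\gamma,z)+O(\varepsilon^3). \tag{4.6}$$

The two leading terms nearly cancel. To see this, extend $(\Delta z/m)n$ from $\Gamma$ to a field $\xi$ with compact support in $\Omega$, bounded in $W^{2,6}$ independently of $\gamma$. Since $z=\frac12s^2\Delta z|_\Gamma+O(s^3)$, (4.2) gives $|z-\xi\cdot\nabla w|\le Cw$ in $\Omega$. Also

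$$(\lambda^\gamma,\xi\cdot\nabla(e-w))=-\tfrac1{2\gamma}\int(\lambda^\gamma)^2\operatorname{div}\xi .$$

So (4.4) implies $(\lambda^\gamma,z)=(\lambda^\gamma,\xi\cdot\nabla e)+O(\varepsilon^3)$. Furthermore,

$$\alpha\int_\Gamma\Delta z\,\partial_ne=\langle\lambda,\xi\cdot\nabla e\rangle-\int_{\mathcal A}f\,\xi\cdot\nabla e,$$

and the last integral is $O(\varepsilon^3)$ by integration by parts and (4.5).

Because $e\in H^3_{\rm loc}$, we may test (2.1) with $\xi\cdot\nabla e$. Then (4.6) becomes

$$\|e\|_{L^1(D)}=a(e,\xi\cdot\nabla e)+O(\varepsilon^3).$$

The only term containing third derivatives of $e$ is $\alpha(Ae,\xi\cdot\nabla Ae)=-\frac\alpha2\int|Ae|^2\operatorname{div}\xi$. Hence $|a(e,\xi\cdot\nabla e)|\le C\|e\|_a^2\le C\varepsilon^3$. Together with (4.5), this completes the proof. □

## 5 Finite element error and parameter selection

We use the variational discretization of [10], with linear elements on quasi-uniform meshes of size $h\le1/2$ that exhaust $\Omega$. For the Neumann problem on a smooth domain, the discrete solution operator $\mathcal G_h$ satisfies $\mathcal G_hc_0=1$ and the standard estimates

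$$\|(\mathcal G-\mathcal G_h)g\|\le Ch^2\|g\|,\qquad\|(\mathcal G-\mathcal G_h)g\|_{L^\infty}\le Ch^2|\log h|\,\|\mathcal Gg\|_{W^{2,\infty}}; \tag{5.1}$$

see [14] for the latter. We use no other property of the discretization. Let $J_h^\gamma$ be the functional in (1.2) with $\mathcal G_h$ in place of $\mathcal G$, let $u_h^\gamma$ be its minimizer, and put $y_h^\gamma=\mathcal G_hu_h^\gamma$.

**Theorem 5.1.** *Consider the Neumann problem on a smooth domain, with $b\equiv0$ and $\mathcal A\subset\Omega$. There are $c,C>0$ such that for $1\le\gamma\le ch^{-4}$*

$$\|y_0\|\,\|y-y_h^\gamma\|\ge E(\gamma)-Ch^2|\log h|. \tag{5.2}$$

*Suppose also that $\lambda\notin L^2(\Omega)$. If $h_j\downarrow0$ with $h_j/h_{j+1}$ bounded, and $\gamma_j=h_j^{-\kappa}$ with $0<\kappa<8/3$, then*

$$\limsup_{j\to\infty}h_j^{-3\kappa/4}\|y-y_{h_j}^{\gamma_j}\|>0 .$$

*Proof.* Lemma A.1 and elliptic regularity near $\partial\Omega$, where $\lambda=0$, give $y\in W^{2,\infty}(\Omega)$. Thus $\tau=\|(\mathcal G-\mathcal G_h)u\|_{L^\infty}\le Ch^2|\log h|$. The control $\tilde u=u^\gamma-c_0\tau$ satisfies

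$$\mathcal G_h\tilde u\le y^\gamma+\psi,\qquad\psi=(\mathcal G_h-\mathcal G)(u^\gamma-u),\qquad\|\psi\|\le Ch^2E(\gamma)^{1/2}.$$

Using (5.1) and $\|\lambda^\gamma\|^2\le2\gamma E(\gamma)$, we obtain

$$J_h^\gamma(u_h^\gamma)\le J_h^\gamma(\tilde u)\le J^\gamma(u^\gamma)+C(\gamma^{1/2}h^2+\gamma h^4)E(\gamma)+Ch^2|\log h|.$$

If $\gamma h^4$ is small, the factor in front of $E(\gamma)$ is at most $1/2$. The discrete analogue of (2.7) gives $(y_0,y_h^\gamma-y)=2(J(u)-J_h^\gamma(u_h^\gamma))$, and (5.2) follows.

If the last assertion failed, (5.2) would give $E(\gamma_j)=o(\gamma_j^{-3/4})$, since $3\kappa/4<2$. The function $E$ is nonincreasing and $\gamma_{j+1}/\gamma_j$ is bounded, so $E(\gamma)=o(\gamma^{-3/4})$. This contradicts Theorem 4.1. □

Under these assumptions, the choice $\gamma=h^{-2}$ limits the $L^2$-order of the state to $3/2$. Order two requires $\kappa\ge8/3$.

**Example.** The first test problem of [10] is the Dirichlet problem for $-\Delta$ on $(0,1)^2$ with

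$$y_0=10(\sin(2\pi x_1)+x_2),\qquad b\equiv0.01,\qquad\alpha=0.1 .$$

Here $\mathcal A\subset\Omega$, since $y=0<b$ on the boundary. With $\phi=\sin(\pi x_1)\sin(\pi x_2)$ we find

$$\langle\lambda,\phi\rangle=(y_0,\phi)-(1+0.4\pi^4)(y,\phi)\ge(20-1.6)/\pi^2>0,$$

so $\lambda\ne0$. The function $f=y_0-0.01$ increases with $x_2$, and hence every component of $\{f>0\}$ reaches the upper edge. Theorem 4.4(a) shows that $\lambda\notin L^2(\Omega)$.

By Theorem 4.1, the state error is not $o(\gamma^{-3/4})$ and the constraint violation is not $o(\gamma^{-7/8})$. The rate $\gamma^{-1}$ observed in [10] on fixed meshes therefore does not carry over to the continuous problem.

## Conclusions

For problem (1.1), the error in the optimal value is $O(\gamma^{-1})$ as soon as it is $o(\gamma^{-3/4})$, and this happens exactly when the multiplier is square integrable. For smooth bounds that case is exceptional outside the two trivial regimes. With a zero bound or an interior active set, the barrier also applies to the state. On regular active sets, the state converges in $L^1$ with exactly twice the order of the control.

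The general lower bounds hold along a sequence of parameters; bounds for all large $\gamma$ are proved only in the regular case. We have not proved the matching upper bound for the state in $L^2$. Variable principal coefficients, general control operators and control constraints are not covered.

## A Interior regularity

The following result goes back to Frehse [8, 9] and Caffarelli and Friedman [3]. We include the short proof of the local form used above.

**Lemma A.1.** *Let $\omega\subset\mathbb R^d$ be open, $d\ge2$, and $F\in L^q_{\rm loc}(\omega)$ with $d/2<q<\infty$. Let $w\ge0$ be continuous and let $\mu\ge0$ be a Radon measure, with $\Delta^2w=\mu+F$ and $w=0$ on $\operatorname{supp}\mu$. Then $w\in W^{2,\infty}_{\rm loc}\cap H^3_{\rm loc}$. The spherical means of $\Delta w$ converge at every point to a representative $v$, and $v\ge0$ on $\operatorname{supp}\mu$.*

*Proof.* Take a ball $B\Subset\omega$ of diameter less than one. Let $N$ be the fundamental solution of $-\Delta$ and put $U=N*(\mu|_B)$. The function $\psi=\Delta w+U$ solves $\Delta\psi=F$ in $B$, so it lies in $W^{2,q}_{\rm loc}(B)$ and is continuous. Thus $v=\psi-U$ is upper semicontinuous and is the limit of its spherical means.

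If $v(x)<0$ at a point of $\operatorname{supp}\mu$, then $w$ is strictly superharmonic near a minimum point, which is impossible. Hence $U\le\psi$ on $B\cap\operatorname{supp}\mu$.

For $x\in B$, let $x'$ be a nearest point of $\operatorname{supp}(\mu|_B)$. Every $x''$ in this support satisfies $|x'-x''|\le2|x-x''|$, and so $U(x)\le C(1+U(x'))$. Consequently $U$ is locally bounded in $B$. A locally bounded superharmonic function lies in $H^1_{\rm loc}$, which gives $w\in H^3_{\rm loc}$.

Finally, $w$ differs from the biharmonic potential of $\mu|_B$ by a function in $W^{4,q}_{\rm loc}\subset C^2$. The second derivatives of the biharmonic fundamental solution are bounded by $C(1+N)$ on $B_1$. The bound on $U$ therefore gives $w\in W^{2,\infty}_{\rm loc}$. □
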